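# Multiplicative Metric Fairness Under Correlated Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Mossé characterized the multiplicative metric fairness of conjunctions and disjunctions of independent classifiers. We extend this characterization to every monotone rule for combining decisions, and replace independence by a regularity condition. In our model, each classifier compares a noisy score with a threshold, and the joint law of the noise is the same for all individuals. Regular noise includes nonnegatively correlated Gaussians, sums of shared log-concave shocks, and minima of shared exponential shocks. For each monotone rule we give an explicit metric $D_f$ with respect to which the composition is fair under all regular noise. The worst-case log-ratio of acceptance probabilities lies between $\ln(1+D_f)$ and $D_f$. The optimal guarantee for independent classifiers survives all regular noise if and only if the minimal accepting sets of the rule are the bases of a matroid. This covers conjunctions, disjunctions, and voting thresholds. For Gaussian noise, we determine exactly which rules and correlation matrices admit any guarantee. In particular, the bound for disjunctions holds under every Gaussian correlation matrix.

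**2012 ACM Subject Classification** Mathematics of computing → Probability and statistics

**Keywords and phrases** metric fairness, fairness under composition, correlated classifiers, matroids

## 1 Introduction

We consider several randomized classifiers $C_1,\dots,C_k$, each of which accepts or rejects an individual from a finite set $\mathcal U$, together with a rule that turns their decisions into one outcome. For example, a student can enroll if some university offers both admission and financial aid. We ask how fair the outcome is when each classifier satisfies the following constraint, which goes back to Dwork, Hardt, Pitassi, Reingold, & Zemel [6].

▶ **Definition 1** (Multiplicative metric fairness). *A classifier $C$ is* multiplicative metric fair, *or simply* fair, *with respect to a metric $d$ on $\mathcal U$ if*
$$\Pr[C(u)=1]\le e^{d(u,v)}\Pr[C(v)=1]\qquad\text{for all }u,v\in\mathcal U.$$

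Mossé answered the question for two rules, assuming independence.

▶ **Theorem 2** (Mossé [14, Theorem 10]). *If the $C_i$ are mutually independent and $C_i$ is fair with respect to $d_i$, then their AND is fair with respect to $\sum_i d_i$, and their OR is fair with respect to $\max_i d_i$.*

Independence is a strong assumption. Different committees read the same exam scores and the same letters, so their errors are correlated. Correlation can destroy the guarantee.

▶ **Example 3** (An unfair disjunction). Let $k\ge2$ and draw $\omega$ uniformly from $\{0,\dots,k\}$. University $i$ sees a score that is uniform on $(2,3)$ if $\omega=0$, on $(1,2)$ if $\omega=i$, and on $(0,1)$ otherwise. It admits $u$ if the score exceeds $1$, and $v$ if it exceeds $2$. Each university favors $u$ by a factor of $2$. Yet $u$ is admitted somewhere with probability $1$, and $v$ with probability $1/(k+1)$.

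One might hope that nonnegatively correlated Gaussian scores are harmless. They are not, once AND and OR are combined.

▶ **Example 4** (Crossed committees). Let the outcome be $(C_1\wedge C_2)\vee(C_3\wedge C_4)$, where $C_1,C_3$ decide admission at two universities and $C_2,C_4$ decide aid. Committees $1$ and $4$ see an exam score, and committees $2$ and $3$ see an interview score. The two scores are independent standard Gaussians. Every committee accepts when its score is positive, except that $C_1$ and $C_3$ always accept $u$.

For another student $v$, we may take $d_1(u,v)=d_3(u,v)=\ln2$ and $d_2=d_4=0$. Were the committees independent, Theorem 2 would bound the advantage of $u$ by a factor of $2$. In fact $u$ enrolls with probability $3/4$, and $v$ with probability $1/4$.

We give a condition on the noise that excludes Example 3, and we identify the property of the rule that is responsible for Example 4. We first introduce the relevant notions.

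### Rules

▶ **Definition 5** (Rules). *A* rule *is a nonconstant map $f:2^{[k]}\to\{0,1\}$. The composed classifier is $C_f(u)=f(\{i:C_i(u)=1\})$. The rule is* monotone *if $S\subseteq T$ implies $f(S)\le f(T)$. In that case its* minterms *are the inclusion-minimal sets $M$ with $f(M)=1$. Two distinct indices are* partners *if some minterm contains both.*

▶ **Definition 6** (Irredundant sets). *Let $f$ be monotone. A sequence $i_1,\dots,i_m$ is* irredundant *if for each $s\le m$ there is a* witness *$T_s\supseteq\{i_1,\dots,i_{s-1}\}$ with $f(T_s)=0$ and $f(T_s\cup\{i_s\})=1$. A set is irredundant if some ordering of it is. Given metrics $d_1,\dots,d_k$, put*
$$d_f(u,v)=\max_{M\text{ minterm}}\ \sum_{i\in M}d_i(u,v),\qquad D_f(u,v)=\max_{I\text{ irredundant}}\ \sum_{i\in I}d_i(u,v).$$

In an irredundant sequence, each acceptance can still matter after the earlier ones have been granted. Every subset of a minterm $M$ is irredundant in every order, with witnesses $M\setminus\{i_s\}$. Hence $d_f\le D_f$. Both are metrics, being maxima of sums of metrics. A routine argument shows that $d_f$ is the optimal guarantee for independent classifiers (Proposition 13).

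### Correlated classifiers

▶ **Definition 7** (Noise). *A* noise vector *is a random vector $Z=(Z_1,\dots,Z_k)$ such that each $Z_i$ takes values in an open interval $J_i$ on which its distribution function is continuous and strictly increasing. The classifiers are* driven by *$Z$ if there are thresholds $t_i(u)\in[-\infty,\infty]$ such that $C_i$ accepts $u$ exactly when $Z_i>t_i(u)$.*

Thus qualifications enter through the thresholds, and the law of the noise is the same for everyone. Any independent classifiers can be represented in this way with independent $Z_i$, since only the joint law of the decisions on each single individual matters.

▶ **Definition 8** (Regular noise). *A noise vector $Z$ is* regular *for a monotone rule $f$ if the conditional laws $\mu_{i,z}$ of $Z$ given $Z_i=z$ can be chosen so that the following holds. For all $i$ and all $z<z'$ in $J_i$, there is a coupling of $X\sim\mu_{i,z}$ and $X'\sim\mu_{i,z'}$ in which, almost surely, $X_i=z$, $X'_i=z'$, and*

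- *(R1) $X'_j-X_j\le z'-z$ for every $j$;*
- *(R2) $X'_j\ge X_j$ for every partner $j$ of $i$.*

In words, good luck with one committee carries over to the others at most one for one, and it is not bad news about a partner. Independent noise is regular for every monotone rule. So are nonnegatively correlated Gaussians with unit variances, and two standard models of shared shocks (Lemma 12).

### Our results

Write $p_f(u)=\Pr[C_f(u)=1]$. Our main result is the following.

▶ **Theorem 9** (Functions). *Let $f$ be a monotone rule with $N$ minterms. If $C_i$ is fair with respect to $d_i$ for $i\in[k]$, and the classifiers are driven by noise that is regular for $f$, then $C_f$ is fair with respect to $D_f$.*

*Further, fix any metrics $d_i$ and any $u,v$. Let $\Lambda$ be the least number such that $p_f(u)\le e^{\Lambda}p_f(v)$ for all such classifiers and noise. Then*
$$\max\{d_f(u,v),\ \ln(1+D_f(u,v))\}\ \le\ \Lambda\ \le\ \min\{D_f(u,v),\ d_f(u,v)+\ln N\}.$$

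If all the metrics are multiplied by $\varepsilon$, then $\Lambda/\varepsilon$ tends to $D_f(u,v)$ as $\varepsilon\to0$, and to $d_f(u,v)$ as $\varepsilon\to\infty$. In particular, $D_f$ is the smallest valid guarantee that scales linearly with the metrics.

When $d_f<D_f$, we do not determine $\Lambda$ exactly at intermediate distances. The two metrics can be far apart. With $m$ universities that each decide admission and aid, and a common metric $d$, one has $d_f=2d$ and $D_f=(m+1)d$. The next theorem says exactly when correlation costs nothing.

▶ **Theorem 10** (Matroids). *For a monotone rule $f$, the following are equivalent.*

- *(a) The minterms of $f$ are the bases of a matroid.*
- *(b) For all $\mathcal U$, all metrics $d_i$, and all classifiers that are fair with respect to the $d_i$ and driven by noise regular for $f$, the composition $C_f$ is fair with respect to $d_f$.*
- *(c) The same holds for all classifiers driven by unit-variance Gaussian noise with nonnegative correlations.*

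*In this case $D_f=d_f$, and the guarantee is attained for every choice of metrics and every pair $u,v$.*

The rule "at least $r$ of the $k$ classifiers accept" comes from a uniform matroid, and its optimal metric is the sum of the $r$ largest $d_i(u,v)$. The cases $r=k$ and $r=1$ give Theorem 2, with regularity in place of independence. Rules that demand a quota of acceptances from each of several disjoint panels are also covered.

▶ **Theorem 11** (Gaussian noise). *Let $f$ be any rule, and let $Z$ be a centered Gaussian vector with unit variances and correlation matrix $\rho$, possibly singular.*

- *If $f$ is monotone and $\rho_{ij}\ge0$ for all partners $i,j$, then $Z$ is regular for $f$, so Theorem 9 applies.*
- *Otherwise there is no guarantee. For any metrics with $d_i(u,v)>0$ for all $i$, and any $K>0$, there are classifiers driven by $Z$ and fair with respect to the $d_i$ for which $p_f(u)>K\,p_f(v)$.*

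OR has no partners, so it is fair with respect to $\max_i d_i$ under every Gaussian correlation matrix. For AND, one negative correlation, however small, removes every guarantee.

In §1.1 and §1.2 we review earlier work and fix notation. §2 gives examples of regular noise and proves Theorem 11. §3 proves Theorems 9 and 10, and §4 draws a consequence for groups.

### 1.1 Related work

Dwork & Ilvento [7] introduced functional composition for additive metric fairness. The closest work to ours is that of Mossé [14], who treats AND and OR of independent classifiers in the multiplicative setting.

Correlated decisions are central to the study of algorithmic monoculture [11]. Castera, Loiseau, & Pradelski [2] and Gradwohl, Shapira, & Tennenholtz [10] study disparities between groups that arise when the correlation differs from one group to another. We hold the law of the noise fixed and ask how differences between individuals are amplified.

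Our upper bound builds on an idea from Gaussian anti-concentration. Nazarov [15] bounds the Gaussian perimeter of a polytope by erecting disjoint prisms on its facets (see [5] for an exposition). For OR with Gaussian noise, our Lemma 14 is essentially his observation. Chernozhukov, Chetverikov, & Kato [4] use a related monotonicity property for Gaussian maxima, and Kozbur [12] extends it to order statistics. Cattaneo, Masini, & Underwood [3] treat maxima of identically distributed variables under conditions on the copula. For a general rule the prisms overlap. Our contribution is to show that the overlaps are governed by irredundant sets, and that the resulting bound is sharp to first order.

Three other ingredients are classical. Condition (R2) is a form of positive regression dependence [1]. Expressing a derivative as a pivotal probability is the idea of the Margulis–Russo formula [16]. For matroids, the set selected in the proof of Lemma 14 is the basis found by the greedy algorithm [8].

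### 1.2 Notation

Metrics may vanish on distinct individuals. We write $p_i(u)=\Pr[C_i(u)=1]$. By the triangle inequality, any classifier with $p_i(u')=c\,e^{-d_i(u,u')}$, for a fixed $u$ and a fixed $c\in[0,1]$, is fair with respect to $d_i$. Constant classifiers are fair with respect to every metric. All of these can be driven by any noise vector.

For $w\in[0,\infty)^k$, let $w(I)=\sum_{i\in I}w_i$, and let $D(w)$ be the maximum of $w(I)$ over irredundant sets $I$. We write $e^{-w}p$ for the vector $(e^{-w_i}p_i)_i$. An index $i$ is *pivotal* for $T$ if $f(T\setminus\{i\})=0$ and $f(T\cup\{i\})=1$.

## 2 Regular noise

We start with two models of shared evidence. In the first, each committee adds up the pieces of evidence that it sees. In the second, due to Marshall & Olkin [13], it judges by the worst piece.

▶ **Lemma 12.** *Let $W_1,\dots,W_n$ be independent, and let $A_1,\dots,A_k$ be nonempty subsets of $[n]$. The following noise vectors are regular for every monotone rule:*

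1. *$Z_j=\sum_{l\in A_j}W_l$, where each $W_l$ has an everywhere positive log-concave density on $\mathbb R$;*
2. *$Z_j=\min_{l\in A_j}W_l$, where each $W_l$ is exponential, with any rate.*

**Proof.** Fix $i$ and $z<z'$, and put $\delta=z'-z$. The shocks outside $A_i$ are independent of those in $A_i$, and we give them the same values in both copies.

For sums, we use Efron's theorem [9] (see also [17, Theorem 3.3]). It states that for independent variables with log-concave densities, the conditional expectation of a bounded coordinatewise nondecreasing function, given their sum, is nondecreasing in the sum. By Strassen's theorem [18], two laws on a Euclidean space that are ordered in this sense have a coordinatewise ordered coupling. So the shocks in $A_i$ can be coupled with nonnegative increments that sum to $\delta$. Each $Z_j$ then increases by an amount in $[0,\delta]$.

For minima, memorylessness implies that $(W_l-Z_i)_{l\in A_i}$ is independent of $Z_i$. We may therefore couple by adding $\delta$ to every shock in $A_i$. Again each $Z_j$ increases by an amount in $[0,\delta]$. ◀

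We now show Theorem 11.

**Proof.** Fix $i$ and write $Z_j=\rho_{ij}Z_i+V_j$, where the vector $V$ is independent of $Z_i$. Using the same $V$ in both copies gives $X'_j-X_j=\rho_{ij}(z'-z)$. Then (R1) holds because $\rho_{ij}\le1$, and (R2) holds if $\rho_{ij}\ge0$ for partners. This proves the first claim.

Suppose that $f$ is not monotone. There are $T$ and $i\notin T$ with $f(T)=1$ and $f(T\cup\{i\})=0$. Let the classifiers in $T$ always accept, and let those outside $T\cup\{i\}$ always reject. Then $C_f=1-C_i$. Taking $p_i(u')=e^{-d_i(v,u')}$ gives $p_f(v)=0<p_f(u)$.

Suppose instead that $f$ is monotone and $\rho_{ij}<0$ for some $i,j$ in a minterm $M$. Let the other classifiers in $M$ always accept, and let those outside $M$ always reject. Then $C_f=C_i\wedge C_j$. Take $p_i(u')=e^{-d_i(u,u')}$, so that $t_i(u)=-\infty$ and $t_i(v)$ is finite. Give $C_j$ the constant threshold $L$. With $G$ a standard Gaussian,
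$$\frac{p_f(v)}{p_f(u)}=\Pr[Z_i>t_i(v)\mid Z_j>L]\le\Pr\Big[\rho_{ij}L+\sqrt{1-\rho_{ij}^2}\,G>t_i(v)\Big].$$
The right side tends to $0$ as $L\to\infty$. ◀

## 3 Functional composition

Throughout this section $f$ is monotone. We begin with independent classifiers, which provide the benchmark.

### 3.1 Independent classifiers under functional composition

The following proposition is an instance of the standard thinning argument for product measures.

▶ **Proposition 13.** *If the $C_i$ are independent and fair with respect to the $d_i$, then $C_f$ is fair with respect to $d_f$. For all metrics $d_i$ and all $u,v$, there are such classifiers with $p_f(u)=1$ and $p_f(v)=e^{-d_f(u,v)}$.*

**Proof.** Put $w_i=d_i(u,v)$, and let $S$ be the set of classifiers that accept $u$. Form $S'$ by keeping each $i\in S$ independently with probability $e^{-w_i}$. Then $S'$ contains each $i$ independently with probability $e^{-w_i}p_i(u)\le p_i(v)$, so $\Pr[f(S')=1]\le p_f(v)$. If $f(S)=1$, then $S$ contains a minterm, and that minterm is kept with probability at least $e^{-d_f(u,v)}$. Hence $e^{-d_f(u,v)}p_f(u)\le p_f(v)$.

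For tightness, choose a minterm $M$ maximizing $w(M)$. Set $p_i(u')=e^{-d_i(u,u')}$ for $i\in M$, and let all other classifiers always reject. ◀

Thinning does not preserve the dependence between correlated classifiers, so we need a different argument.

### 3.2 Correlated classifiers under functional composition

Fix a noise vector $Z$. For $r\in(0,1)$, let $\tau_i(r)$ be the unique point of $J_i$ with $\Pr[Z_i>\tau_i(r)]=r$. Put $\tau_i(0)=\infty$ and $\tau_i(1)=-\infty$. For $p\in[0,1]^k$ and $x\in\mathbb R^k$, define
$$S_p(x)=\{j:x_j>\tau_j(p_j)\},\qquad F(p)=\Pr[f(S_p(Z))=1].$$
Then $p_f(u)=F(p_1(u),\dots,p_k(u))$. The function $F$ is nondecreasing in each coordinate, and $|F(p)-F(p')|\le\sum_i|p_i-p'_i|$.

For $p\in(0,1)^k$, let
$$\pi_i(p)=\mu_{i,\tau_i(p_i)}\{x: i\text{ is pivotal for }S_p(x)\}.$$
The set in braces does not depend on $p_i$. Also, $Z_i$ has the law of $\tau_i$ applied to a uniform variable. Conditioning on $Z_i$ therefore gives
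$$F(b,p_{-i})-F(a,p_{-i})=\int_a^b\pi_i(r,p_{-i})\,dr\qquad(0<a<b<1).\tag{1}$$

Call $p\in(0,1)^k$ *generic* if the following two conditions hold:

- $F$ is differentiable at $p$, and $\partial_iF(p)=\pi_i(p)$ for all $i$.
- $\mu_{i,\tau_i(p_i)}\{x:x_j=\tau_j(p_j)\}=0$ for all $i\ne j$.

Almost every $p$ is generic. The first condition holds almost everywhere by Rademacher's theorem, (1), Lebesgue differentiation, and Fubini's theorem. For fixed $p_i$, the second excludes only countably many values of $p_j$, because $\tau_j$ is injective and a law on $\mathbb R$ has countably many atoms.

▶ **Lemma 14.** *If $Z$ is regular for $f$, then for every generic $p$ and every $w\in[0,\infty)^k$,*
$$\sum_iw_i\,p_i\,\pi_i(p)\le D(w)\,F(p).$$

**Proof.** Abbreviate $\tau_j=\tau_j(p_j)$ and $S=S_p$. Given $x\in\mathbb R^k$, list the indices in decreasing order of their *margins* $x_j-\tau_j$, breaking ties by index. Let $B_i(x)$ be the set of indices listed before $i$, and put
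$$I(x)=\{i:\text{some }T\supseteq B_i(x)\text{ has }f(T)=0\text{ and }f(T\cup\{i\})=1\}.$$
Taken in the listed order, $I(x)$ is irredundant. Hence $w(I(x))\le D(w)$ for every $x$.

Let $E_i=\{x:f(S(x))=1\text{ and }i\in I(x)\}$. We claim that
$$\Pr[Z\in E_i]\ge p_i\,\pi_i(p).\tag{2}$$
Fix $z'>\tau_i$ in $J_i$, and put $\delta=z'-\tau_i$. Take the coupling $(X,X')$ of Definition 8 with $z=\tau_i$. Suppose that $i$ is pivotal for $T=S(X)$, an event of probability $\pi_i(p)$. Since $X_i=\tau_i$, we have $i\notin T$. So $f(T)=0$ and $f(T\cup\{i\})=1$. We show that, almost surely on this event, $X'\in E_i$.

First, choose a minterm $M\subseteq T\cup\{i\}$. It contains $i$, because $f(T)=0$. Every other $j\in M$ lies in $T$ and is a partner of $i$, so (R2) gives $X'_j\ge X_j>\tau_j$. Also $X'_i=z'>\tau_i$. Thus $M\subseteq S(X')$, and $f(S(X'))=1$.

Second, let $j\in B_i(X')$. The margin of $i$ in $X'$ is $\delta$, so $X'_j-\tau_j\ge\delta$. By (R1), $X_j\ge\tau_j$. Equality has probability zero because $p$ is generic, so $j\in T$. Thus $T\supseteq B_i(X')$, and $T$ witnesses that $i\in I(X')$.

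It follows that $\mu_{i,z'}(E_i)\ge\pi_i(p)$ for every $z'>\tau_i$ in $J_i$. Integrating over the event $Z_i>\tau_i$, which has probability $p_i$, proves (2). Finally,
$$\sum_iw_ip_i\pi_i(p)\le\sum_iw_i\Pr[Z\in E_i]=\mathbb E\big[f(S(Z))\,w(I(Z))\big]\le D(w)F(p).$$
◀

We now show the fairness guarantee and the upper bounds in Theorem 9.

**Proof.** Fix $w\in[0,\infty)^k$. We first prove that
$$F(p)\le e^{D(w)}F(e^{-w}p)\qquad\text{for all }p\in[0,1]^k.\tag{3}$$
We may assume $w\neq0$. The function $H(\theta)=F(e^{\theta_1},\dots,e^{\theta_k})$ is Lipschitz on $(-\infty,0)^k$. By Lemma 14, at almost every $\theta$ it is differentiable and satisfies
$$\sum_iw_i\,\partial_iH(\theta)\le D(w)H(\theta).$$
By Fubini's theorem, for almost every line parallel to $w$, this holds at almost every point of the line that lies in the orthant. Along such a line, $s\mapsto e^{-sD(w)}H(\theta+sw)$ is locally absolutely continuous with nonpositive derivative almost everywhere. It is therefore nonincreasing. This gives (3) for almost every $p$, and continuity of $F$ gives it for every $p$.

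Now take $w_i=d_i(u,v)$ and $p_i=p_i(u)$. Fairness of $C_i$ gives $e^{-w_i}p_i\le p_i(v)$. Since $F$ is nondecreasing, (3) yields $p_f(u)\le e^{D_f(u,v)}p_f(v)$.

For the second upper bound, let $f_M$ be the AND of the classifiers in a minterm $M$ of $f$. Partners for $f_M$ are partners for $f$, so $Z$ is regular for $f_M$. The irredundant sets of $f_M$ are the subsets of $M$. Applying the bound just proved to each $f_M$ gives
$$p_f(u)\le\sum_Mp_{f_M}(u)\le\sum_Me^{w(M)}p_{f_M}(v)\le N\,e^{d_f(u,v)}\,p_f(v).$$
◀

### 3.3 Tightness

We now show the lower bounds in Theorem 9.

**Proof.** Independent noise is regular, so Proposition 13 gives $\Lambda\ge d_f(u,v)$. It remains to show that $e^\Lambda\ge1+D_f(u,v)$.

Put $w_i=d_i(u,v)$. Choose a nonempty irredundant sequence $i_1,\dots,i_m$ of weight $D_f(u,v)$, with witnesses $T_1,\dots,T_m$. Let $W_1,\dots,W_m$ be independent exponential variables with rates $r_s=K^s$, where $K$ is large. For $j\in[k]$, put $A_j=\{s:j\notin T_s\}$ and
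$$Z_j=\min_{s\in A_j}W_s.$$
If $A_j$ is empty, let $Z_j$ instead be a new independent exponential variable, and let $C_j$ always accept. By Lemma 12, $Z$ is regular.

We have $i_s\notin T_s$, and $i_s\in T_l$ for $l>s$. So $s\in A_{i_s}\subseteq\{1,\dots,s\}$. Hence $Z_{i_s}$ is exponential with a rate $R_s$ between $r_s$ and $r_1+\dots+r_s$, and $r_s/R_s\to1$ as $K\to\infty$.

Put $\delta_s=w_{i_s}/R_s$, fix $q>\max_s\delta_s$, and define
$$t_{i_s}(u')=q-\delta_s+\frac{d_{i_s}(u,u')}{R_s}.$$
These thresholds are positive. So $p_{i_s}(u')$ is a constant multiple of $e^{-d_{i_s}(u,u')}$, and $C_{i_s}$ is fair. Give every remaining classifier with $A_j\ne\emptyset$ the constant threshold $q$.

Let $Q_0$ be the event that $W_s>q$ for all $s$. For $v$, every classifier with $A_j\ne\emptyset$ has threshold $q$. On $Q_0$, all classifiers accept $v$. If some $W_s\le q$, then every classifier outside $T_s$ rejects $v$, and so does $C_f$. Hence $p_f(v)=\Pr[Q_0]$.

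For $u$, all thresholds are at most $q$, so $C_f$ accepts $u$ on $Q_0$. Consider also the events
$$Q_s=\{q-\delta_s<W_s\le q,\ \text{ and }W_l>q\text{ for all }l\ne s\}.$$
On $Q_s$, every $j\in T_s$ accepts $u$, because $s\notin A_j$. So does $i_s$, whose threshold is $q-\delta_s$. Thus $C_f$ accepts $u$. The events $Q_0,\dots,Q_m$ are disjoint, and $\Pr[Q_s]=(e^{r_s\delta_s}-1)\Pr[Q_0]$. Therefore
$$\frac{p_f(u)}{p_f(v)}\ge1+\sum_s(e^{r_s\delta_s}-1)\ge1+\sum_s\frac{r_s}{R_s}\,w_{i_s}.$$
Letting $K\to\infty$ completes the proof. ◀

At small distances, arbitrarily weak Gaussian correlations already force the metric $D_f$.

▶ **Proposition 15.** *Fix $\eta\in(0,1/k)$, $c\in(0,1)$, metrics $d_i$, and $u,v$ with $D_f(u,v)>0$. There is a unit-variance Gaussian noise vector, with all off-diagonal correlations in $\{0,\eta\}$, that has the following property. For all sufficiently small $\varepsilon>0$, it drives classifiers that are fair with respect to the metrics $\varepsilon d_i$ and satisfy*
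$$p_f(u)>e^{c\,\varepsilon D_f(u,v)}\,p_f(v).$$

**Proof.** Put $w_i=d_i(u,v)$. Relabel the classifiers so that $1,\dots,m$ is an irredundant sequence of weight $D(w)$, with witnesses $T_s$. Set $\rho_{sj}=\rho_{js}=\eta$ whenever $s\le m$, $j>s$, and $j\notin T_s$. Set all other off-diagonal entries to $0$. The matrix $\rho$ is strictly diagonally dominant, hence positive definite. Let $Z$ be centered Gaussian with covariance $\rho$. The functions $\pi_i$ are continuous, so by (1), $F$ is continuously differentiable on $(0,1)^k$ with $\partial_iF=\pi_i$.

Choose $p$ so that $\tau_j(p_j)=-L(\eta/2)^j$ for all $j$. Fix $s\le m$ and condition on $Z_s=\tau_s(p_s)$. The margin of each $j\ne s$ is then Gaussian, with variance at most $1$ and mean
$$L\big((\eta/2)^j-\rho_{sj}(\eta/2)^s\big).$$
There are three cases:

- If $j<s$, then $j\in T_s$ and the coefficient of $L$ is positive.
- If $j>s$ and $j\in T_s$, then $\rho_{sj}=0$ and the coefficient is positive.
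- If $j>s$ and $j\notin T_s$, then $\rho_{sj}=\eta$ and the coefficient is negative.

As $L\to\infty$, the set of other classifiers that accept therefore equals $T_s$ with conditional probability tending to $1$. Hence $\pi_s(p)\to1$. Also $p_s\to1$ and $0<F(p)\le1$. So we can fix $L$ such that
$$\gamma:=\frac{1}{F(p)}\sum_iw_ip_i\pi_i(p)>c\,D(w).$$
Let $p_i(u')=p_i\,e^{-\varepsilon d_i(u,u')}$. These classifiers are fair with respect to $\varepsilon d_i$, and
$$\ln\frac{p_f(u)}{p_f(v)}=\ln F(p)-\ln F(e^{-\varepsilon w}p)=\gamma\varepsilon+o(\varepsilon).$$
This exceeds $c\,\varepsilon D(w)$ for small $\varepsilon$. ◀

### 3.4 Matroid rules

Recall that a nonempty family of sets is the family of bases of a matroid exactly when it satisfies the exchange axiom: for any members $M,M'$ and any $a\in M\setminus M'$, there is $b\in M'\setminus M$ such that $(M\setminus\{a\})\cup\{b\}$ is a member. We now show Theorem 10.

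**Proof.** Assume (a). Then $f(T)=1$ exactly when $T$ spans the matroid. In an irredundant sequence, $i_s$ lies outside the span of $T_s$, and hence outside the span of $i_1,\dots,i_{s-1}$. So every irredundant set is independent in the matroid and is contained in a basis. Thus $D_f=d_f$, and Theorem 9 gives (b). Proposition 13 shows that this guarantee is attained.

By Theorem 11, (b) implies (c).

Assume (c). We claim that every irredundant set is contained in a minterm. Suppose that $I$ is a counterexample. Take $\mathcal U=\{u,v\}$, with $d_i(u,v)=1$ for $i\in I$ and $d_i(u,v)=0$ otherwise. Then $D_f(u,v)=|I|$ and $d_f(u,v)\le|I|-1$. Proposition 15, with $c>1-1/|I|$, gives classifiers that violate (c) for the metrics $\varepsilon d_i$. This proves the claim.

To verify the exchange axiom, let $M,M'$ be minterms, let $a\in M\setminus M'$, and put $P=M\setminus\{a\}$. We have $f(P)=0$ and $f(P\cup M')=1$. Adding the elements of $M'\setminus P$ one at a time, we find $b\in M'\setminus P$ and $T\supseteq P$ with $f(T)=0$ and $f(T\cup\{b\})=1$. Since $a\notin M'$, we have $b\in M'\setminus M$. Any ordering of $P$, followed by $b$, is irredundant.

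If $f(P\cup\{b\})=0$, we could append $a$ to this sequence, with witness $P\cup\{b\}$. Then $M\cup\{b\}$ would be irredundant. It properly contains the minterm $M$, so it lies in no minterm, contrary to the claim. Hence $f(P\cup\{b\})=1$. By the claim, $P\cup\{b\}$ is also contained in a minterm, so it equals that minterm. This proves (a). ◀

## 4 Treatment of groups

For a nonempty group $A\subseteq\mathcal U$, let $p_\Pi(A)$ be the geometric mean of the acceptance probabilities of its members. Let $\mathsf{EMD}_d(A,B)$ be the earth-mover distance, with cost $d$, between the uniform distributions on $A$ and $B$. Mossé [14, Theorem 9] shows that a classifier that is fair with respect to $d$ satisfies $p_\Pi(A)\le p_\Pi(B)\exp(\mathsf{EMD}_d(A,B))$. He also shows that, for each $d$, $A$, and $B$, some fair classifier with positive acceptance probabilities attains equality. Our results carry this guarantee over to correlated compositions.

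▶ **Corollary 16** (Groups). *Let $f$ be monotone, and let the $C_i$ be fair with respect to the $d_i$ and driven by noise that is regular for $f$. Then, for all nonempty groups $A,B$, the composition $C_f$ satisfies*
$$p_\Pi(A)\le p_\Pi(B)\exp\big(\mathsf{EMD}_{D_f}(A,B)\big).$$
*If the minterms of $f$ are the bases of a matroid of rank $r$, and every $d_i$ equals $d$, then the exponent is $r\cdot\mathsf{EMD}_d(A,B)$ and cannot be reduced.*

**Proof.** For the inequality, apply Mossé's bound to $C_f$, which is fair with respect to $D_f$ by Theorem 9. In the matroid case, Theorem 10 gives $D_f=r\,d$. To attain equality, place independent copies of Mossé's extremal classifier on one basis, and let all other classifiers always reject. This raises every acceptance probability, and hence the ratio $p_\Pi(A)/p_\Pi(B)$, to the power $r$. ◀
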